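# When Least-Squares Reconstructions Crack: Global Minima with Known Rotations on Regular Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least-squares structure and motion with known rotations on *regular blocks*. These are networks of cameras and points, of bounded density and uniformly rigid at the local scale, that fill a square ($n=2$) or a cube ($n=3$) of side $L$. When a large reconstruction cannot be verified to be optimal, one may settle for excluding competitors with small residuals and dismiss the others as unlikely. We determine when this is safe.

Let a critical point have all residuals at most $\sigma$, where $\sigma$ is below a constant independent of $L$. Then any inequivalent reconstruction that is at least as good has at least on the order of $\sigma^{-2(n-1)}$ gross residuals, and none exists if $\sigma^2L$ is small. Both bounds are sharp up to constants on every regular block whose cameras face a common side. Once $\sigma^2L$ is large, there are measurements within $\sigma$ of the true scene for which that scene is a strict local minimum, yet breaking off a piece of it lowers the cost by a fixed fraction. All constants depend only on the local geometry.

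## 1 Introduction

Reconstructions are usually computed by local optimization, and one would like to know afterwards that the global minimum was found. With known rotations the $L_\infty$ problem is quasi-convex [11], but the least-squares problem is not. Hartley, Kahl, Olsson and Seo [9], following [10,13], verify a local minimum by proving the cost convex on a region that contains the optimum. This region must allow the entire cost to fall on one measurement, so the test fails on large problems.

They propose a remedy [9, Sections 4.2 and 6]: run the test on the smaller region where every residual is at most some $\tau$. If it succeeds, any better solution has a residual above $\tau$, which they judge improbable for data without outliers. On this basis they accept their Dinosaur reconstruction as very likely optimal.

**Can the least-squares optimum contain gross residuals although the data contain none?** We ask this for problems whose local geometry is uniformly good, so that only size can be to blame. It can, and we find the size at which this first happens.

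The mechanism is that of brittle fracture. Residuals of size $\sigma$ store a cost of order $\sigma^2\ell^n$ in a region of side $\ell$. Detaching the region spoils only about $\ell^{n-1}$ measurements, each at a bounded price. The two amounts balance at $\ell\approx\sigma^{-2}$. The main work is to show that no other deformation does better, even though a competitor may rescale different parts of the scene by arbitrary factors.

We prove the following for regular blocks, with angular or image-plane error.

- A critical point with small residuals is optimal among all reconstructions with small residuals. The meaning of "small" does not depend on the size of the block (Theorem 1).
- Discarding $W$ measurements lowers the cost of the rest by $O(\sigma^2W^{n/(n-1)})$ at most, provided the rest keep small residuals (Theorem 2). Global optimality follows when $\sigma$ is below a constant times $L^{-1/2}$. For residuals of comparable size, the test of [9] needs $\sigma=O(L^{-n/2})$.
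- If the cameras face a common side, these orders cannot be improved (Theorem 3). For the cost truncated at a small level $\tau$, the sharp order is $\tau L^{-1/2}$.

**Earlier work.** Semidefinite certificates exist for triangulation [1]. Residual bounds that imply global optimality are known for rotation averaging [6], and [15] surveys the area. We know of no earlier sharp bound for the reprojection error on such blocks.

Several ideas come from mechanics. The balance of volume against surface is Griffith's [8]; for cleavage of lattices, see Friedrich and Schmidt [7]. In Vision, the weak membrane of Blake and Zisserman [2] breaks for a related reason, but there the penalty for breaking is built into the model. Theorem 1 is an analogue of John's uniqueness theorem for small strains [12,14]. Our repair lemma is modelled on the Korn inequality with a small jump set of Cagnetti, Chambolle and Scardia [4], and our use of random chords on the slicing in [5]. Those two results concern linear strain. Here strain is measured relative to an unknown and unbounded local scale, and Appendix A deals with this.

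## 2 Regular Blocks – The Case of Small Residuals

### 2.1 Problem Description

Cameras and points are the vertices of a bipartite graph, with an edge $e=(i,j)$ when camera $i$ sees point $j$. For an assignment $v$ of vectors in $\mathbb R^3$ to the vertices, write $v_e=v_j-v_i$. Each edge carries a unit vector $c_e$ and a measurement $m_e$ with $c_e\cdot m_e=1$. A *reconstruction* is an assignment $q$ of positions with $c_e\cdot q_e>0$ for every $e$. Its residuals and cost are

$$r_e(q)=\frac{q_e}{c_e\cdot q_e}-m_e,\qquad C(q)=\sum_e|r_e(q)|^2 .$$

In the *image model*, $c_e$ is the principal axis of the camera and $r_e$ is the calibrated reprojection error. In the *angular model*, $c_e=m_e$ is the measured direction and $|r_e|$ is the tangent of the angular error. These correspond to Sections 4.3 and 4.2 of [9].

A *homothety* is a map $h(x)=sx+\mathbf t$, with ratio $s=s(h)$. Reconstructions related by a homothety of positive ratio are *equivalent*. They have the same residuals, and strictness of minima is understood up to equivalence.

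**Blocks.** Let $n\in\{2,3\}$, $L\ge2$ and $\Lambda=\{1,\dots,L\}^n\subset\mathbb R^n\subset\mathbb R^3$. Elements of $\Lambda$ are *sites*. Two sites are *adjacent* if their distance in the maximum norm $\|\cdot\|_\infty$ is 1.

**Definition 1** A reconstruction $p$ is a *$K$-regular block of side $L$* if the graph is a union of subgraphs $G_a$, $a\in\Lambda$, called patches, such that:

1. $G_a$ has at most $K$ vertices, all within distance $K$ of $a$, and $c_e\cdot p_e\ge1/K$ on its edges.
2. The patches of adjacent sites share an edge.
3. For every $a$ and every assignment $v$, some homothety $h$ (of any real ratio) satisfies
$$|v_i-h(p_i)|\le K\Big(\sum_{e\in G_a}|v_e^\perp|^2\Big)^{1/2}\quad\text{for all }i\in G_a,$$
where $v_e^\perp$ is the component of $v_e$ orthogonal to $p_e$.

The block is *one-sided* if some unit vector $\nu$ has $c_e\cdot\nu\ge1/K$ for all $e$.

The third condition says that each patch is a well-conditioned reconstruction problem. For an example modelled on an aerial survey, let $G_a$ consist of the points $a+\{-1,0,1\}^3$, all seen by downward-looking cameras at the same positions raised by $7/2$. A non-planar 4-cycle is determined up to a homothety by its edge directions. Applying this to two fixed cameras at equal height determines all points of the patch, and then all its cameras. By periodicity, the block is regular and one-sided with $K$ independent of $L$.

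Throughout, $O(\cdot)$, $\lesssim$, $\asymp$ and the word "small" refer to constants depending only on $K$. Each vertex lies in $O(1)$ patches, and there are $O(L^n)$ edges.

**Comparing two reconstructions.** Let $p$ be a regular block and a critical point of $C$, with residuals $r_e=r_e(p)$ of length at most $\sigma$. The derivative of the residual at $p$ in the direction $v$ is

$$B_ev=\frac1{c_e\cdot p_e}\Big(v_e-\frac{c_e\cdot v_e}{c_e\cdot p_e}\,p_e\Big),\qquad |B_ev|\asymp|v_e^\perp| .$$

For another reconstruction $q$, put

$$u_e=r_e(q)-r_e,\qquad d_e=\frac{c_e\cdot q_e}{c_e\cdot p_e}>0 .$$

Then $B_eq=d_eu_e$. Since $\sum_er_e\cdot B_ev=0$ for every $v$, we obtain

$$\sum_ed_e\,r_e\cdot u_e=0,\qquad C(q)-C(p)=\|u\|^2+2\langle r,u\rangle. \tag{1}$$

Thus the cross term $\langle r,u\rangle$ vanishes if all depths change by the same factor. We shall estimate how far they are from doing so.

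### 2.2 Bounding the Cross Term

Let $g_a=(\sum_{e\in G_a}|u_e|^2)^{1/2}$.

**Lemma 1** *If $g_a$ is small, there is a homothety $h_a$ of ratio $s_a>0$ such that, on $G_a$,*
$$|q_i-h_a(p_i)|\lesssim s_ag_a,\qquad |d_e-s_a|\lesssim s_ag_a .$$
*If $a,b$ are adjacent and $g_a,g_b$ are small, then $s_a\asymp s_b$, and at points $x$ within distance $O(1)$ of $a$,*
$$|s_a-s_b|+|h_a(x)-h_b(x)|\lesssim s_ag_a+s_bg_b. \tag{2}$$

*Proof* Let $D$ be the largest $d_e$ on the patch. As $|q_e^\perp|\lesssim D|u_e|$, condition 3 gives $h_a$ with error $O(Dg_a)$. Hence $|d_e-s_a|\lesssim Dg_a$ on the patch, which forces $D\le2s_a$. To obtain (2), compare $h_a$ and $h_b$ at the two ends of a shared edge. □

In particular, $u=0$ implies that $q$ is equivalent to $p$. We write $z_a=h_a(a)$, and $\pi$ for the orthogonal projection onto $\mathbb R^n$.

**Lemma 2** *If $\max_e|u_e|$ is small, then $|\langle r,u\rangle|\lesssim\sigma\|u\|^2$.*

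*Proof* Let $z:[1,L]^n\to\mathbb R^n$ interpolate the values $\pi z_a$ multilinearly. On the unit cell with least corner $a$, set $s(x)=s_a$. By (2),
$$\nabla z=sI+E,\qquad \|E\|_{L^2}^2\lesssim\sum_as_a^2g_a^2 .$$

We use the standard derivation of a Korn inequality from the divergence equation. Let $\bar s>0$ be the mean of $s$. By Bogovskiĭ's theorem [3], every $f\in L^2$ of mean zero on a cube equals $\operatorname{div}\Phi$ for some $\Phi\in H^1_0$ with $\|\nabla\Phi\|_{L^2}\lesssim\|f\|_{L^2}$. By scaling, the constant does not depend on the side.

Take $f=s-\bar s$. Integration by parts gives $\int\operatorname{tr}(\nabla z\,\nabla\Phi)=\int\operatorname{div}z\operatorname{div}\Phi$. Up to terms $O(\|E\|\,\|f\|)$, the left side is $\|f\|^2$ and the right side is $n\|f\|^2$. Since $n\ge2$, we get $\|f\|\lesssim\|E\|$. Using (2) again,

$$\sum_a(s_a-\bar s)^2\lesssim\sum_as_a^2g_a^2\lesssim\bar s^2\|u\|^2+\max_ag_a^2\,\sum_a(s_a-\bar s)^2 .$$

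The last term can be absorbed on the left. Lemma 1 then gives $\sum_e(d_e/\bar s-1)^2\lesssim\|u\|^2$. By (1), $\langle r,u\rangle=\sum_e(1-d_e/\bar s)\,r_e\cdot u_e$, and the Cauchy–Schwarz inequality finishes the proof. □

Together with (1), this proves our first result.

**Theorem 1** *There is $\tau_0=\tau_0(K)>0$ with the following property. Let a $K$-regular block $p$ be a critical point of $C$, and let all residuals of $p$ and of a reconstruction $q$ be at most $\tau_0$. Then*
$$C(q)-C(p)\ge\tfrac12\|u\|^2,$$
*and the right side is positive unless $q$ is equivalent to $p$.* □

So the conclusion sought by the reduced test of [9] holds on regular blocks of every size. It remains to consider competitors with gross residuals.

## 3 Allowing Gross Residuals

Let $0<2\sigma\le\tau\le\tau_0$, where $\tau_0$ will be decreased as needed. For an arbitrary reconstruction $q$, define

$$\Gamma=\{e:|r_e(q)|>\tau\},\qquad W=|\Gamma|,\qquad U^2=\sum_{e\notin\Gamma}|u_e|^2 .$$

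The next lemma, proved in Appendix A, removes the gross residuals by altering $q$ on a set of isoperimetric size.

**Lemma 3 (Repair)** *There is $\kappa=\kappa(K)\in(0,1]$ such that, if $1\le W\le\kappa L^{n-1}$, there is a reconstruction $\tilde q$ for which $\tilde u_e=r_e(\tilde q)-r_e$ satisfies*
$$\max_e|\tilde u_e|\lesssim\tau,\qquad\|\tilde u\|\lesssim U,$$
*and $\tilde u_e=u_e$ on all but $O(W^{n/(n-1)})$ edges.*

Let $u'$ equal $u$ off $\Gamma$ and zero on $\Gamma$, and put $V=\min\{W^{n/(n-1)},L^n\}$. We claim that

$$|\langle r,u'\rangle|\lesssim\sigma U^2+\sigma V^{1/2}U. \tag{3}$$

If $W=0$, this is Lemma 2. If $W>\kappa L^{n-1}$, then $V\gtrsim L^n$ and (3) follows from Cauchy–Schwarz. In the remaining case, Lemma 2 applied to $\tilde q$ gives $|\langle r,\tilde u\rangle|\lesssim\sigma U^2$. The difference $u'-\tilde u$ has norm $O(U)$ and is supported on $O(V)$ edges, so it contributes $O(\sigma V^{1/2}U)$. This proves the claim.

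The change of cost off $\Gamma$ is $U^2+2\langle r,u'\rangle$. For small $\sigma$, (3) and the arithmetic–geometric mean inequality give the following.

**Theorem 2** *There are $\tau_0,M>0$, depending only on $K$, with the following property. Let a $K$-regular block $p$ of side $L$ be a critical point of $C$ with residuals at most $\sigma$, and let $0<2\sigma\le\tau\le\tau_0$. Then every reconstruction $q$ satisfies*
$$\sum_{e\notin\Gamma}\big(|r_e(q)|^2-|r_e(p)|^2\big)\ \ge\ \tfrac12U^2-M\sigma^2\min\{W^{n/(n-1)},L^n\}. \tag{4}$$
□

The size of the gross residuals plays no part in (4). Consequently it applies to every cost $C_\psi=\sum_e\psi(|r_e|)$ with $\psi(t)=t^2$ for $t\le\tau$ and $\psi(t)\ge\tau^2$ for $t>\tau$. This includes least squares, the Huber cost and the truncated cost $\psi(t)=\min\{t^2,\tau^2\}$.

**Corollary 1** *Under the hypotheses of Theorem 2, $p$ is a strict local minimum of $C_\psi$. If $q$ is not equivalent to $p$ and $C_\psi(q)\le C_\psi(p)$, then*
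$$\min\{W^{1/(n-1)},\,L\}\ \ge\ \frac{3\tau^2}{4M\sigma^2}.$$
*In particular, $p$ is the unique global minimum, up to equivalence, whenever $\sigma^2L<3\tau^2/(4M)$.*

*Proof* Theorem 1 gives the first statement and shows that $W\ge1$. Each edge of $\Gamma$ raises the cost by at least $\tau^2-\sigma^2\ge\frac34\tau^2$. Hence (4) gives
$$\tfrac34\tau^2W\le M\sigma^2V\le M\sigma^2W\min\{W^{1/(n-1)},L\}.\qquad□$$

For least squares we take $\tau=\tau_0$, and the condition becomes $\sigma\le\text{const}\cdot L^{-1/2}$.

**Comparison with the convexity test.** Both the primary test and the $\alpha$-test of [9] check the matrix inequality (23) of that paper, with residual bound $\epsilon=C(p)^{1/2}$. Take a vertex not used to fix the gauge. Among its edges, let $e$ have the largest upper bound $U_e$ on (weighted) inverse depth. Evaluate the quadratic form on the displacement of this vertex by $c_e$. The positive terms total $O(U_e^2)$, and the negative terms total at least $9\epsilon^2U_e^2$ in magnitude.

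So the tests can succeed only if $C(p)\lesssim1$. For residuals of order $\sigma$ this means $\sigma\lesssim L^{-n/2}$. Corollary 1 permits a total cost of order $L^{n-1}$.

## 4 Cracked Reconstructions

We now show that the last term of (4) has the right order. Let $p$ be a one-sided regular block, regarded as the true scene. In the angular model we start from the exact directions $c_e=p_e/|p_e|$.

The measurements we construct describe an impossible staircase: they suggest a slight climb all the way round certain closed horizontal loops. No small deformation can exploit this, but cutting the loops can.

Let $\ell\le L/3$ be an integer exceeding a large constant, and translate so that $\{-\ell,\dots,\ell\}^n\subset\Lambda$.

**Forces in equilibrium.** For an assignment $v$, fit a homothety from $p$ to $v$ on $G_a$ by least squares. Let $\zeta_a(v)$ be the third coordinate of its value at $a$. This is linear in $v$.

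Let $a,b$ be adjacent sites with equal third coordinates. By conditions 2 and 3,
$$|\zeta_b(v)-\zeta_a(v)|\lesssim\Big(\sum_{e\in G_a\cup G_b}|v_e^\perp|^2\Big)^{1/2}.$$
Indeed, the two fitted homotheties agree near $a$ up to this error, and a homothety maps $a$ and $b$ to points of equal height. Hence there are bounded vectors $F^{ab}_e\perp p_e$ such that, for all $v$,

$$\zeta_b(v)-\zeta_a(v)=\sum_{e\in G_a\cup G_b}F^{ab}_e\cdot v_e. \tag{5}$$

In each of the $(2\ell+1)^{n-2}$ horizontal layers, traverse the squares $\max(|a_1|,|a_2|)=k$, for $k=1,\dots,\ell$, anticlockwise in unit steps. Let $F$ be the sum of $F^{ab}$ over all steps $a\to b$. Then $F_e\perp p_e$, $|F_e|\lesssim1$, and $F$ is supported on $O(\ell^n)$ edges. Since the loops are closed,

$$\sum_eF_e\cdot v_e=0\quad\text{for every }v. \tag{6}$$

**The measurements.** For small $\alpha>0$, choose each measurement so that the gradient of $|r_e(q)|^2$ with respect to $q_e$, at $p_e$, equals $-\alpha F_e$.

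- In the image model, take $r_e(p)$ to be $-\frac\alpha2(c_e\cdot p_e)$ times the orthogonal projection of $F_e$ onto $c_e^\perp$.
- In the angular model, tilt the measured direction from $p_e$ towards $F_e$ by the angle $\phi$ with $2\tan\phi\sec^2\phi=\alpha|F_e||p_e|$. The block remains regular and one-sided with constant $2K$.

By (6), $p$ is a critical point. Let $\alpha$ be a small constant multiple of $\sigma$. Then all residuals are at most $\sigma$, and $C(p)\lesssim\sigma^2\ell^n$.

**Cutting out a piece.** Let $R=[0,2\ell]\times[-2\ell,2\ell]^2$. Let $S$ consist of the cameras in $R$ and all points they see, and let $\Gamma'$ be the set of edges with exactly one end in $S$. Each such edge has its point in $S$ and its camera outside. It lies within distance $O(1)$ of $\partial R$, so $|\Gamma'|\lesssim\ell^{n-1}$.

Put $\bar v_i=(0,0,(p_i)_2)$, and let $v$ equal $\bar v$ on $S$ and zero elsewhere. Off $\Gamma'$, the vectors $v_e$ are bounded, and only $O(\ell^n)$ are nonzero. We claim that

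$$\sum_{e\notin\Gamma'}F_e\cdot v_e\gtrsim\ell^n. \tag{7}$$

Consider the contribution of a step $a\to b$.

- If $a_1>5K$, all edges of both patches lie within $S$. By (5), the step contributes $\zeta_b(\bar v)-\zeta_a(\bar v)$.
- If $a_1<-5K$, these edges do not meet $S$, and the step contributes zero.
- Each loop has $O(1)$ other steps, and each contributes $O(1)$.

Now $\zeta_a(\bar v)=a_2+O(1)$, since $\bar v$ differs from the constant $(0,0,a_2)$ by $O(1)$ on $G_a$. The steps of the first kind therefore telescope, and the $k$-th loop contributes $2k+O(1)$. Summing over loops and layers gives (7).

**The competitor.** Let $\mathbf 1_S$ be the indicator of $S$, and set
$$q=p+\beta v+T\nu\,\mathbf 1_S .$$
Off $\Gamma'$ we have $q_e=p_e+\beta v_e$. By Taylor's theorem, the cost of these edges changes by at most
$$-\alpha\beta\sum_{e\notin\Gamma'}F_e\cdot v_e+O(\beta^2\ell^n).$$
Take $\beta$ to be a small constant multiple of $\alpha$. By (7), the decrease is then $\gtrsim\sigma^2\ell^n$, and these residuals stay below $2\sigma$.

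On $\Gamma'$ we have $q_e=p_e+\beta v_e+T\nu$. For large $T$ the point is in front of its camera. As $T\to\infty$, the residual tends to the bounded vector $\nu/(c_e\cdot\nu)-m_e$. Fixing a large $T$, we have proved the following.

**Theorem 3** *There is $A=A(K)\ge1$ with the following property. Let $p$ be a one-sided $K$-regular block of side $L$, let $0<\sigma\le1/A$, and let $\ell$ be an integer with $A\le\ell\le L/3$. In either model there are measurements for which $p$ is a critical point, with residuals at most $\sigma$ and $C(p)\le A\sigma^2\ell^n$. Moreover, there are a reconstruction $q$ and a set $\Gamma'$ of at most $A\ell^{n-1}$ edges such that $|r_e(q)|\le A$ on $\Gamma'$, $|r_e(q)|\le2\sigma$ off $\Gamma'$, and*
$$\sum_{e\notin\Gamma'}|r_e(q)|^2\le C(p)-\sigma^2\ell^n/A .$$
□

**Corollary 2** *There are $\tau_0,M'>0$, depending only on $K$, with the following property. Consider either least squares, with $\tau=\tau_0$, or the cost truncated at some $\tau\le\tau_0$. Let $0<2\sigma\le\tau$, and let $p$ be a one-sided $K$-regular block of side $L\ge M'(\tau/\sigma)^2$. Then there are measurements for which:*

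1. *$p$ is a strict local minimum with all residuals at most $\sigma$;*
2. *$p$ is strictly better than every inequivalent reconstruction with fewer than $(\tau/\sigma)^{2(n-1)}/M'$ residuals above $\tau$;*
3. *some reconstruction with at most $M'(\tau/\sigma)^{2(n-1)}$ residuals above $\tau$ has cost at most $1-1/M'$ times that of $p$.*

*Proof* Apply Theorem 3 with $\ell=\lceil2A^4/\sigma^2\rceil$ for least squares, and with $\ell=\lceil2A^2\tau^2/\sigma^2\rceil$ for the truncated cost. In both cases $\Gamma'$ costs at most $\sigma^2\ell^n/(2A)$. The cost of $q$ is therefore at most $(1-1/(2A^2))\,C(p)$, which gives statement 3. Statements 1 and 2 follow from Corollary 1, applied with $2K$. □

**Discussion.** In these examples every measurement is within $\sigma$ of the truth, and $\sigma$ may be as small as a constant times $L^{-1/2}$. The conclusion sought by the reduced test holds with a fixed $\tau_0$, far above the noise. Nevertheless the true scene is not optimal, and every better reconstruction has many gross residuals. Absence of outliers therefore does not, on its own, justify the inference of [9].

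On the other hand, Corollary 1 shows that the inference is correct on regular blocks well beyond the reach of the original test. A few gross residuals can never pay for themselves when $\sigma$ is small. The examples use systematic errors on large blocks, and they cast no doubt on the particular Dinosaur reconstruction.

## Appendix A: Repairing a Reconstruction

We prove Lemma 3. The plan is to fit homotheties to $q$ on boxes that contain few gross residuals, and then to blend these fits. No implied constant depends on $\tau$, and $\tau_0$ is chosen last.

**Notation.** A site is *broken* if its patch contains an edge of $\Gamma$, and *intact* otherwise. There are $O(W)$ broken sites, and at these we redefine $g_a=0$. At intact sites $g_a\lesssim\tau$, so Lemma 1 supplies $h_a$, $s_a$ and $z_a$. Also $\sum_ag_a^2\lesssim U^2$.

A *box of size $\ell$*, for real $\ell\ge\ell_0$, is a product $Q\subset\Lambda$ of $n$ integer intervals, each with between $\ell$ and $3\ell$ elements. Put $\theta=10^{-4}$ and $\theta_1=\theta/8$. We fix a small $\gamma>0$ and a large $\ell_0\ge100K$ so that at most $\theta_1|Q|/3$ sites of any box lie within distance $\gamma\ell$ of any given line.

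Let $N(x,\lambda)=\{y\in\Lambda:\|y-x\|_\infty\le\lambda\}$. This is a box of size $\lambda$ when $\ell_0\le\lambda\le L$. So is $Q\cap N(x,\lambda)$, when $x\in Q$ and $\ell_0\le\lambda\le\ell$.

A box is *$\delta$-sparse* if it has fewer than $\delta\ell^{n-1}$ broken sites. We set
$$\eta(Q)=\Big(\ell^{-n}\sum_{a\in Q}g_a^2\Big)^{1/2}\lesssim\tau .$$

A homothety $h$ of positive ratio *fits $Q$ with error $\varepsilon$* if all but $\theta|Q|$ sites $x\in Q$ are intact and satisfy $|z_x-h(x)|\le\varepsilon\ell\,s(h)$. By (2), a box of size $\ell_0$ without broken sites is fitted with error $O(\eta(Q))$ by $h_x$, for any $x\in Q$.

**Lemma 4** *Let $Q\subset Q'$ have sizes $\ell\le\ell'\le4\ell$, and let $h,h'$ fit them with small error $\varepsilon$. Then $|s(h)/s(h')-1|\lesssim\varepsilon$, and $|h-h'|\lesssim\varepsilon\ell\,s(h')$ at all points within distance $O(\ell)$ of $Q$.*

*Proof* Since $|Q'|\le12^3|Q|$, both fitting inequalities hold on at least half of $Q$. That half contains two sites at distance at least $\ell/2$. Compare $h$ and $h'$ at these two sites. □

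**Chords.** For distinct $x,y\in Q$, let $J=\|y-x\|_\infty$ and $\xi_t=x+t(y-x)/J$ for $t=0,\dots,J$. Round $\xi_t$ down coordinatewise to a site $a_t$. These sites form a *path* of distinct, successively adjacent sites of $Q$.

Suppose the path is intact. Summing $h_{a_{t+1}}(\xi_{t+1})-h_{a_t}(\xi_t)$ and using (2), we get

$$|z_y-z_x-s_{xy}(y-x)|\ \lesssim\ \Delta(x,y):=\sum_{t=0}^Js_{a_t}g_{a_t}\ \lesssim\ \tau\ell\,s_{xy}, \tag{8}$$

where $s_{xy}=J^{-1}\sum_{t<J}s_{a_t}$.

If $x,y$ are independent and uniform in $Q$, then for every site $b$ and every $\lambda\ge1$,

$$\Pr[\text{the path meets }N(b,\lambda)]\lesssim(\lambda/\ell)^{n-1}. \tag{9}$$

To see this, note that the segment $xy$ must pass within $O(\lambda)$ of $b$. By symmetry we may suppose it does so in the half nearer to $y$. Then $y$ lies within $O(\lambda)$ of a line through $x$ and $b$, which leaves $O(\ell\lambda^{n-1})$ choices of $y$ for each $x$.

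**Lemma 5** *Let $\varepsilon$ be small. Call a pair $(x,y)\in Q^2$ good if both sites are intact and, for some $s_{xy}>0$,*
$$|z_y-z_x-s_{xy}(y-x)|\le\varepsilon\ell\,s_{xy}.$$
*If all but a fraction $\theta_1$ of the pairs are good, then $Q$ has a fit with error $O(\varepsilon)$.*

*Proof* For at least half of the sites $a$, the pair $(a,x)$ is good for all but $\theta|Q|/4$ sites $x$. Choose two such sites $a,b$, with $(a,b)$ good and $|a-b|>\gamma\ell$. For all but $\theta|Q|$ sites $x$, both $(a,x)$ and $(b,x)$ are good, and $x$ is farther than $\gamma\ell$ from the line $ab$.

For such an $x$, let $s^*=\max\{s_{ab},s_{ax},s_{bx}\}$. Adding the three relations round the triangle gives
$$(s_{ab}-s_{ax})(b-a)+(s_{bx}-s_{ax})(x-b)=O(\varepsilon\ell s^*).$$
The component orthogonal to $b-a$ shows that $|s_{bx}-s_{ax}|\lesssim\varepsilon s^*$. It follows that $|s_{ab}-s_{ax}|\lesssim\varepsilon s^*$ as well. Hence $h(x)=z_a+s_{ab}(x-a)$ is the required fit. □

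By (8), (9) and Lemma 5, there is a constant $\delta_1>0$ such that every $\delta_1$-sparse box has a fit with error $O(\tau)$. We call this a *coarse fit*. We take $\delta_1\le\ell_0^{1-n}$, so that a $\delta_1$-sparse box of size $\ell_0$ has no broken site.

**Controlling the scale.** We need to improve the error from $\tau$ to $\eta(Q)$. The obstacle is that the weights $s_a$ in (8) might be large exactly where $g_a$ is. A volume argument, of the kind used for quasiconformal maps, limits this.

**Lemma 6** *There is a constant $\delta\in(0,\delta_1]$ such that every $\delta$-sparse box $Q$ has a fit with error $O(\eta(Q))$.*

*Proof* Let $Q$ have size $\ell$, and let $h$ be a coarse fit, of ratio $s$. Call $x\in Q$ *safe* if $Q\cap N(x,\lambda)$ is $\delta_1$-sparse for all $\lambda\in[\ell_0,\ell]$. Safe sites are intact.

*Step 1: safe sites follow the coarse fits.* Let $x$ be safe and $\lambda\in[\ell_0,\ell]$. Let $h'$ be a coarse fit of a box that contains $Q\cap N(x,\lambda)$ and has size between $\lambda$ and $2\lambda$. We claim that

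$$s_x\lesssim\lambda\,s(h'),\qquad|z_x-h'(x)|\lesssim\tau\lambda\,s(h'). \tag{10}$$

Pass from $h'$ through coarse fits of the boxes $Q\cap N(x,\max\{\ell_0,2^{-t}\lambda\})$, for $t=0,1,\dots$, ending with $h_x$ at size $\ell_0$. By Lemma 4 and the smallness of $\tau$, each step multiplies the ratio by at most $\sqrt2$. Step $t$ therefore moves the value at $x$ by $O(\tau\lambda2^{-t/2}s(h'))$. Summing over $t$ proves (10). In particular,

$$s_x\lesssim\ell s,\qquad|z_x-h(x)|\lesssim\tau\ell s. \tag{11}$$

*Step 2: a volume bound.* Let $x\ne y$ be safe, and put $\lambda=\max\{\ell_0,\|x-y\|_\infty\}$. If $2\lambda\le\ell$, let $h'$ be a coarse fit of $Q\cap N(x,2\lambda)$. Otherwise replace $\lambda$ by $\ell$ and take $h'=h$. In both cases $\lambda\lesssim|x-y|$, and (10) applies to both $x$ and $y$. Thus
$$|\pi z_y-\pi z_x|\ge s(h')\big(|y-x|-O(\tau\lambda)\big)\gtrsim\lambda\,s(h')\gtrsim\max\{s_x,s_y\}.$$

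So the balls in $\mathbb R^n$ centred at the points $\pi z_x$, with radii a small constant times $s_x$, are disjoint. By (11) they lie in one ball of radius $O(\ell s)$. Comparing volumes gives $\sum_{\rm safe}s_x^n\lesssim\ell^ns^n$. Since $n\ge2$, Hölder's inequality yields

$$\sum_{x\text{ safe}}s_x^2\lesssim\ell^ns^2. \tag{12}$$

*Step 3: most paths are safe.* Each unsafe site $x$ has a radius $\lambda_x$ for which $Q\cap N(x,\lambda_x)$ contains at least $\delta_1\lambda_x^{n-1}$ broken sites. Select disjoint sets $N(x,\lambda_x)$ greedily, in order of decreasing radius. The selected sets, with radii doubled, cover the unsafe sites. The selected radii satisfy $\sum\lambda_x^{n-1}\le(\delta/\delta_1)\ell^{n-1}$. By (9), if $\delta$ is small, a random path contains an unsafe site with probability at most $\theta_1/3$.

*Step 4: most chords are accurate.* By (9), (12) and Cauchy–Schwarz, the expectation of $\Delta(x,y)$, restricted to safe paths, is at most a constant times
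$$\ell^{1-n}\sum_{a\text{ safe}}s_ag_a\lesssim\ell s\,\eta(Q).$$
We now use Markov's inequality and the choice of $\gamma$. For all but a fraction $\theta_1$ of the pairs, the path is safe, $\Delta(x,y)\lesssim\ell s\,\eta(Q)$, and $|x-y|>\gamma\ell$.

For these pairs, (11) gives $|z_y-z_x|\gtrsim\ell s$, while (8) gives $|z_y-z_x|\lesssim\ell s_{xy}$. Hence $s\lesssim s_{xy}$, and Lemma 5 applies with $\varepsilon=O(\eta(Q))$. □

We call the fits of Lemma 6 *fine*.

**Proof of Lemma 3.** For a site $y$, let $\lambda(y)$ be the largest $\lambda\in[\ell_0,L]$ for which $N(y,\lambda)$ is not $\delta$-sparse, and put $\lambda(y)=0$ if there is none. The maximum is attained because the number of broken sites is nondecreasing in $\lambda$. If $\kappa$ is small, the hypothesis $1\le W\le\kappa L^{n-1}$ gives $\lambda(y)\le L/6$ and $L\ge3\ell_0$. Define

$$\rho(x)=\max\Big\{\ell_0,\ \max_y\big(2\lambda(y)-\tfrac1{10}\|x-y\|_\infty\big)\Big\},\qquad\Omega=\{x:\rho(x)>\ell_0\}.$$

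The function $\rho$ is $\frac1{10}$-Lipschitz and at most $L/3$. The box $N(x,\lambda)$ is $\delta$-sparse whenever $\rho(x)\le\lambda\le L$.

*The altered region is small.* The set $\Omega$ is covered by the sets $N(y,20\lambda(y))$ with $\lambda(y)>0$. Select disjoint sets $N(y,\lambda(y))$ greedily, as before. The selected radii satisfy $\sum\lambda(y)^{n-1}\lesssim W$, and the selected sets cover $\Omega$ once their radii are multiplied by 22. Hence

$$|\Omega|\lesssim\sum\lambda(y)^n\lesssim W^{n/(n-1)}. \tag{13}$$

*Blending.* Let $k_y$ be a fine fit of $N(y,\rho(y))$, taking $k_y=h_y$ when $y\notin\Omega$. Let $\varphi_y(x)$ be proportional to $\max\{0,\rho(x)-\|x-y\|_\infty\}$, normalized so that $\sum_y\varphi_y(x)=1$. Before normalization these weights are Lipschitz in $x$, and their sum is of order $\rho(x)^{n+1}$. Therefore

$$\sum_y|\varphi_y(x)-\varphi_y(x')|\lesssim1/\rho(x)\quad\text{when }\|x-x'\|_\infty\le4K. \tag{14}$$

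For each vertex $i$, fix a site $x_i$ whose patch contains it, and set

$$\hat q_i=\sum_y\varphi_y(x_i)\,k_y(p_i),\qquad\tilde q_i=\begin{cases}\hat q_i&\text{if }x_i\in\Omega,\\ q_i&\text{otherwise.}\end{cases}$$

By (13), $\tilde q_e=q_e$ for all but $O(W^{n/(n-1)})$ edges.

*Estimating one edge.* Let $e=(i,j)\in G_a$. Let $h$ be a fine fit of $Q_a=N(a,3\rho(a))$, with ratio $s$, and write $\eta=\eta(Q_a)$. Both $x_i$ and $x_j$ are within $2K\le\rho(a)/50$ of $a$.

If $\varphi_y(x_i)$ or $\varphi_y(x_j)$ is positive, then $\|y-a\|_\infty\le1.1\rho(a)$ and $|\rho(y)/\rho(a)-1|\le0.11$. So $N(y,\rho(y))\subset Q_a$, and its fine fit has error $O(\eta)$. By Lemma 4, the homothety $D_y=k_y-h$ has ratio $O(\eta s)$, and its values at $p_i$ and $p_j$ are $O(\eta s\rho(a))$. With (14), this gives

$$\hat q_e-sp_e=\sum_y\varphi_y(x_j)\big(D_y(p_j)-D_y(p_i)\big)+\sum_y\big(\varphi_y(x_j)-\varphi_y(x_i)\big)D_y(p_i)=O(\eta s).$$

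If $x_i\notin\Omega$, then $\rho(a)\lesssim1$, $k_{x_i}=h_{x_i}$ and $g_{x_i}\lesssim\eta$. By Lemma 1 and the bound on $D_y$, both $q_i$ and $\hat q_i$ are within $O(\eta s)$ of $h(p_i)$. The same applies to $j$. In every case, then,
$$\tilde q_e=s\big(p_e+O(\eta)\big).$$
Thus $\tilde q$ is a reconstruction, and $|\tilde u_e|\lesssim\eta(Q_a)\lesssim\tau$.

*Summing.* If $b\in Q_a$, then $0.7\rho(a)\le\rho(b)\le1.3\rho(a)$. So $b$ belongs to $O(\rho(b)^n)$ of the boxes $Q_a$, and $g_b^2$ has weight $O(\rho(b)^{-n})$ in each $\eta(Q_a)^2$. Consequently
$$\|\tilde u\|^2\lesssim\sum_a\eta(Q_a)^2\lesssim\sum_bg_b^2\lesssim U^2.\qquad□$$

## 5 Conclusion

On a regular block with known rotations, a critical point with small residuals can be beaten only by a reconstruction with many gross residuals. This is impossible when the residuals are below a constant times $L^{-1/2}$. On one-sided blocks it does happen, for suitable measurements, above a larger constant times $L^{-1/2}$. Thus part of the size limitation reported in [9] belongs to the test, and part belongs to the least-squares cost itself.

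The constants in our proofs are neither computed nor optimized, so the results give the correct orders but not yet a practical numerical test. The counterexamples use systematic errors, and we do not know at what size independent random errors first produce cracks. Unknown rotations are not covered.
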